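# Streaming Gaussianization of Elliptical Data with a Small Ridge

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers whether elliptical component analysis needs a theory separate from that of Gaussian PCA. We give a one-pass algorithm for any non-atomic elliptical distribution on $\mathbb R^p$ with unknown center, radial law and scatter matrix $\Sigma$, normalized to trace one. It outputs $n$ vectors that are within $\delta$ in total variation of independent samples from $\mathcal N(0,\Sigma+\sigma^2I)$. The ridge satisfies $\sigma^2\le\eta\|\Sigma\|_F^2\le\eta\lambda_1(\Sigma)$ for a chosen $\eta\in(0,1]$. Each output costs $\mathrm{poly}(\log(n/\delta),1/\eta)$ observations, and the memory is $p$ times such a polynomial, counted in real numbers. No assumption is made on moments, dimension, rank or the structure of $\Sigma$. Every guarantee for centered Gaussian data that tolerates the rescaling and the ridge therefore extends to elliptical data with this overhead. The ridge cannot be removed. On a family of spectra, each output needs $\Omega(\|\Sigma\|_F^2/\sigma^2)$ observations, and our algorithm attains this bound there up to logarithmic factors.

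## 1. Introduction

Much of the theory of high-dimensional PCA is developed for Gaussian samples. The elliptical model is its standard heavy-tailed extension: it keeps the scatter matrix and allows an arbitrary radial variable. Methods for this model usually discard the lengths of the observations. Examples are Tyler's estimator (Tyler, 1987) and the multivariate Kendall's tau matrix $K$. The latter has the eigenvectors of $\Sigma$ (Marden, 1999) but different eigenvalues (Dürre et al., 2016).

Gaussian results have been carried over to this model one at a time. Han & Liu (2018) and Zhao et al. (2024) treated sparse PCA, Yang & Xu (2015) and Pham et al. (2026) treated streaming PCA, and Feng (2026) surveys many other problems. Each transfer needs its own analysis, and some lose a great deal. The streaming sparse ECA bound of Yang & Xu (2015, Theorem A-9) contains the factor $\lambda_k(K)^{-2}$, which is of order $p^2$ for well-conditioned $\Sigma$. Arguments that use the exact Gaussian fourth moment need new ideas altogether (Novikov, 2025).

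We ask instead whether the data themselves can be made Gaussian while they stream past. The obstacle is that, given the direction $u$ of a Gaussian vector with nonsingular covariance $\Sigma$, the law of its length depends on $u^\top\Sigma^{-1}u$. An unstructured $\Sigma$ cannot be learned from few samples or stored in nearly linear memory. Central limit bounds for averaged directions decay only polynomially in the block length, whereas $n$ outputs require an error of $\delta/n$ each.

Our contributions are the following.

1. When $\|\Sigma\|_F^2$ is below an inverse polylogarithmic threshold, we sample the direction of a Gaussian vector *jointly with its length*, up to small independent noise in the length. Only directions are used, and $\Sigma$ is never estimated (Theorem 1).
2. For every $\Sigma$, we generate $\mathcal N(0,\Sigma+\sigma^2I)$ to accuracy $\delta$ from a number of observations that is polynomial in $\|\Sigma\|_F^2/\sigma^2$ and $\log(1/\delta)$ and independent of $p$ (Theorems 2 and 3).
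3. At high effective rank, the cost is linear in $\|\Sigma\|_F^2/\sigma^2$ up to logarithms. We show that this dependence is necessary in the worst case (Theorem 4).

The constants and logarithmic exponents are large, so these are complexity results rather than practical procedures.

Our approach draws on earlier work on reductions between statistical models. Brennan et al. (2018) introduced rejection kernels. Lou et al. (2024; 2025) combined signed kernels with rejection sampling for location models, and obtained exponentially small error at the price of added noise. We use that last step, but the unknown parameter here is a whole matrix, and the signed kernel comes from a new branching recursion. Trees of random planar rotations appear in McKean (1966). Series estimators for functions of an unknown mean are familiar from Bernoulli factories (Nacu & Peres, 2005). For low effective rank we use the complex parametrization of the Cauchy law (McCullagh, 1996) and its geometric mean estimator (Akaoka et al., 2022).

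**Notation.** The symbols $c,C$ denote universal positive constants whose values may change. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. For a random scalar or matrix $X$, we write $\|X\|_{L^q}=(\mathbb E\|X\|_F^q)^{1/q}$. Total variation distance is $d_{TV}$.

## 2. Problem Setting

The observations are independent copies of $x=\mu+\xi Aw\sim EC_p(\mu,\Sigma,\xi)$. Here $A$ has full column rank, $AA^\top=\Sigma$, $w$ is uniform on a unit sphere, and $\xi\ge0$ is independent of $w$. Since $\Sigma$ is defined only up to scale, we set $\operatorname{tr}\Sigma=1$. Then $\|\Sigma\|_F^2\le\lambda_1(\Sigma)\le1$, and $\|\Sigma\|_F^{-2}$ is an effective rank.

We assume only that two independent observations $x,\tilde x$ are almost surely distinct. Their difference is $A$ times a nonzero spherically symmetric vector, so

$$\frac{x-\tilde x}{\|x-\tilde x\|_2}\ \overset{d}{=}\ u\triangleq\frac{g}{\|g\|_2},\qquad g\sim\mathcal N(0,\Sigma).$$

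We call such a vector a *sign*. The algorithms read independent signs formed from disjoint pairs. We write $T\triangleq\|g\|_2^{-2}$ for the unobserved part of $g$.

As in Yang & Xu (2015), memory is counted in real numbers. Real arithmetic, elementary functions, eigendecompositions and scalar random draws are exact. An algorithm returns $0$ if one of its steps is undefined.

## 3. Algorithms

The inputs are a ridge $\sigma^2>0$, an integer $L\ge2$ that controls the accuracy, and a bound $\tau\in[\|\Sigma\|_F^2,1]$. Theorem 3 obtains $\tau$ from the data.

### 3.1. High Effective Rank

Set

$$\gamma=10L\sqrt\tau,\qquad r=500L\gamma,\qquad \beta=8r\sqrt L .$$

We attach to each direction a finitely supported *signed* measure $\Lambda$, which stands in for the unobserved value of $T$. Write $\Lambda(h)=\int h\,d\Lambda$, and let $\Lambda^\circ$ be the unit mass at $1$. For unit vectors $u_1,u_2$, an angle $\phi$ and scalars $T_1,T_2$, define

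$$b=u_1^\top u_2\sin2\phi,\qquad u_*=\frac{u_1\cos\phi+u_2\sin\phi}{\sqrt{1+b}},$$

$$\bar T=T_1\cos^2\phi+T_2\sin^2\phi,\qquad T_*=\frac{\bar T}{1+b},\qquad J=\frac{\sqrt{T_1}\sqrt{T_2}}{\bar T}.$$

For a function $h$, let $h^{[1]}(T)=(h(T)-h(1))/(T-1)$ and

$$H(T_1,T_2)=J\Big[h(T_*)-\frac{16b}{1+b}\,h^{[1]}(T_*)\Big].\tag{1}$$

The second term is taken to be zero when $b=0$.

**Algorithm 1: Merge($j$).**

1. If $j=0$, or otherwise with probability $4/5$, read a sign $u$ and return $(u,\Lambda^\circ)$.
2. In the remaining case, obtain $(u_1,\Lambda_1)$ and $(u_2,\Lambda_2)$ from two independent calls of Merge($j-1$). Draw $\phi$ uniformly from $[0,2\pi)$.
3. If $|u_1^\top u_2|>\gamma$, return $(u_1,0)$. Otherwise return $(u_*,\Lambda)$, where $\Lambda(h)=\iint H\,d\Lambda_1\,d\Lambda_2$.

Since $\phi$ is continuous, $T_*\ne1$ almost surely at every pair of atoms when $b\ne0$. Hence $\Lambda$ is a finitely supported measure. Let $N$ be the number of calls that reach step 2. It depends only on the coins of step 1, which we toss before reading any data.

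**Algorithm 2: Direction and blurred length.** Repeat the following trial at most $L$ times.

1. Draw $t\sim\mathcal N(0,1)$ and the coins of Merge($L$). Reject if $|t|>\sqrt{2L}$ or $N>4L$.
2. Compute $(u,\Lambda)$ and $W=\Lambda(h_t)$, where $h_t(T)=\exp(tD-D^2/2)$ and $D=(T^{-1/2}-1)/\beta$.
3. With probability $W/2$, return $(u,\rho)$ with $\rho=1+\beta t$.

**Algorithm 3: Gaussian sample at high effective rank.**

1. Obtain $(u_i,\rho_i)$ for $i\le\ell\triangleq\lceil2\beta^2/\sigma^2\rceil$ from independent runs of Algorithm 2.
2. Draw $e\sim\mathcal N\big(0,\ \sigma^2I-\beta^2\ell^{-1}\sum_iu_iu_i^\top\big)$.
3. Return $y=\ell^{-1/2}\sum_i\rho_iu_i+e$.

### 3.2. Arbitrary Effective Rank

The second sampler works for every $\Sigma$, at a cost polynomial in $1/\sigma^2$. Read one sign $w$ and keep it fixed. Draw $v\sim\mathcal N(0,I_p)$, read signs $u_1,\dots,u_{8L}$, and let $P$ be the projector onto their span. With $Y_i=v^\top u_i/w^\top u_i$, define

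$$Z=\operatorname{Re}\Big[\prod_{i\le4L}Y_i^{1/(4L)}\ \overline{\prod_{i>4L}Y_i^{1/(4L)}}\Big],\qquad \Phi=\tfrac12Z\,P(vv^\top-I)P.\tag{2}$$

Powers use the argument in $[0,\pi]$. Let $\omega=c_0\min\{\sigma^2,1\}/L$ for a small universal constant $c_0$. Let $(\bar Z,\bar\Phi)$ be the average of $\lceil CL^5/\omega^2\rceil$ independent copies of $(Z,\Phi)$. Below, different subscripts denote copies built from fresh data.

**Algorithm 4: Gaussian sample at arbitrary effective rank.**

1. Compute a pilot $(\bar Z_0,\bar\Phi_0)$. Set $\Sigma_0=\bar\Phi_0/\bar Z_0$ and $\Gamma_0=\Sigma_0+\sigma^2I$.
2. With the pilot fixed, define the random matrices
$$\hat\Sigma=\frac{\bar\Phi_L}{\bar Z_0}\sum_{j=0}^{L-1}\prod_{i=1}^j\Big(1-\frac{\bar Z_i}{\bar Z_0}\Big),\qquad \hat\Delta=\Gamma_0^{-1/2}(\hat\Sigma-\Sigma_0)\Gamma_0^{-1/2},$$
$$\hat B=\sum_{j=1}^L(-1)^{j-1}\hat\Delta_1\cdots\hat\Delta_j .$$
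3. Repeat the following trial at most $L$ times.
   - Draw $z\sim\mathcal N(0,I_p)$.
   - For $i\le L$, set $X_i=\frac12(z^\top\hat B_iz-\operatorname{tr}\hat B_i)$ and $\tilde X_i=X_i\mathbf 1\{|X_i|\le\frac12\}$.
   - Set $W=\sum_{j=0}^L\tilde X_1\cdots\tilde X_j/j!$. With probability $W/2$, return $y=\Gamma_0^{1/2}z$.

## 4. Performance Guarantees

**Theorem 1.** *Suppose that $\tau\ge\|\Sigma\|_F^2$ and $\tau L^6\le c$. Algorithm 2 reads at most $L(4L+1)$ signs. Its output is within $Ce^{-L/2}$ in total variation of*

$$\big(g/\|g\|_2,\ \|g\|_2+\beta\nu\big),$$

*where $g\sim\mathcal N(0,\Sigma)$ and $\nu\sim\mathcal N(0,1)$ are independent, and $\beta^2=CL^5\tau$.*

The variance of $\|g\|_2^2$ is $2\|\Sigma\|_F^2$. So when $\tau\asymp\|\Sigma\|_F^2$, the blur exceeds the natural fluctuation of the length only by a power of $L$.

**Theorem 2.** *Let $\sigma>0$, $0<\delta<1/2$ and $\tau\in[\|\Sigma\|_F^2,1]$ be given. Set $\kappa=1+\tau/\sigma^2$ and $L=\lceil C\log(\kappa/\delta)\rceil$. Run Algorithm 3 if $\tau\kappa^2L^{12}\le c$, and Algorithm 4 otherwise. The output satisfies*

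$$d_{TV}\big(y,\ \mathcal N(0,\Sigma+\sigma^2I)\big)\le\delta .$$

*The number of observations is at most $C\kappa L^7$ in the first case and $(\kappa L)^C$ in the second. The memory and the expected running time are at most $p(\kappa L)^C$.*

**Theorem 3.** *Let $n\ge1$, $0<\eta\le1$ and $0<\delta<1/2$, and set $L=\lceil C\log(n/(\eta\delta))\rceil$. There is a one-pass algorithm, given only $n,\eta,\delta$, that reads $n+1$ blocks of at most $(L/\eta)^C$ observations. It chooses $\sigma$ from the first block and computes $y_i$ from block $i+1$. With probability at least $1-\delta$ over the first block,*

$$c\eta\|\Sigma\|_F^2\le\sigma^2\le\eta\|\Sigma\|_F^2,$$

*and the conditional law of $(y_1,\dots,y_n)$ is within $\delta$ of $\mathcal N(0,\Sigma+\sigma^2I)^{\otimes n}$ in total variation. The memory and the expected time per output are at most $p(L/\eta)^C$.*

Any algorithm can be run on $y_1,\dots,y_n$. Its Gaussian guarantee for the covariance $\Sigma+\sigma^2I$ then holds with an additional failure probability of at most $2\delta$, and a one-pass algorithm remains one-pass. The ridge preserves the eigenvectors, the eigengaps and the off-diagonal entries of $\Sigma$.

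If $\tau$ and $\sigma$ are fixed in advance, each observation influences only one output. Differential privacy of the subsequent algorithm is then preserved. A fraction of corrupted observations is multiplied by at most the block length.

As an example, we remove the factor $p^2$ from the streaming sparse ECA bound. Let $U_k$ contain the leading $k$ eigenvectors of $\Sigma$, and let $U_{k,\perp}$ contain the others.

**Corollary 1.** *Suppose that $U_k$ has at most $s$ nonzero rows, $\lambda_k\ge4(k+1)\lambda_{k+1}$, and $\lambda_1/\lambda_k\le\Upsilon$ for a known $\Upsilon$. Suppose that an orthonormal $Q_0\in\mathbb R^{p\times k}$ with $\|U_{k,\perp}^\top Q_0\|_2\le1/20$ is given. For $0<\epsilon\le1/20$ and $0<\delta<1/2$, let $M=(k\Upsilon\log(p/(\epsilon\delta)))^C$. A one-pass algorithm with memory $pM$ and $sM/\epsilon^2$ observations returns an orthonormal $Q$ with $\|U_{k,\perp}^\top Q\|_2\le\epsilon$, with probability at least $1-s^{-10}-2\delta$.*

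## 5. Necessity of the Ridge

**Theorem 4.** *Let $q\ge30$ and $m\le cq$ be integers, and let $d$ be sufficiently large in terms of $q$. Set $p=(q+1)d$ and $\sigma^2=1/(qd)$. Let $\mathcal S$ be the set of symmetric matrices with $d$ eigenvalues $1/(2d)$ and $qd$ eigenvalues $1/(2qd)$, so that $\|\Sigma\|_F^2/\sigma^2=(q+1)/4$ on $\mathcal S$. For every randomized map $\Psi$ of $m$ observations, there is a centered non-atomic elliptical law with scatter $\Sigma\in\mathcal S$ for which*

$$d_{TV}\big(\Psi(x_1,\dots,x_m),\ \mathcal N(0,\Sigma+\sigma^2I)\big)\ge1/2 .$$

For fixed $q$ and $\delta$, large $d$ and $\tau=\|\Sigma\|_F^2$, these matrices fall under the first case of Theorem 2. The two bounds then agree up to the factor $L^7$.

Noise can always be added to an output. Hence Theorem 4 also shows that no number of observations independent of the dimension suffices to generate $\mathcal N(0,\Sigma)$ itself for all $\Sigma$.

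## 6. Preliminaries

**Theorem A-1.** *(Lemma 1, (Laurent & Massart, 2000)) For $g\sim\mathcal N(0,\Sigma)$ and $t>0$,*

$$\mathbb P\big[\,|\|g\|_2^2-\operatorname{tr}\Sigma|>2\|\Sigma\|_F\sqrt t+2\|\Sigma\|_2t\,\big]\le2e^{-t}.$$

**Theorem A-2.** *((Janson, 1997, Theorem 5.10); (Carbery & Wright, 2001, Theorem 8)) Let $f$ be a nonzero polynomial of degree at most two in Gaussian variables. Then $\|f\|_{L^q}\le(q-1)\|f\|_{L^2}$ for $q\ge2$, and $\mathbb P[|f|\le a\|f\|_{L^2}]\le C\sqrt a$ for $a>0$.*

**Theorem A-3.** *(Symmetrization and Kahane's inequality, (Ledoux & Talagrand, 1991)) For i.i.d. centered random matrices $X_i$ and $q\ge2$,*

$$\Big\|\frac1n\sum_{i\le n}X_i\Big\|_{L^q}\le C\sqrt{q/n}\,\|X_1\|_{L^q}.$$

**Theorem A-4.** *(Theorem 1.1, (Devroye et al., 2018)) For positive definite $\Gamma,\Gamma'$,*

$$d_{TV}(\mathcal N(0,\Gamma),\mathcal N(0,\Gamma'))\le\tfrac32\|\Gamma^{-1/2}\Gamma'\Gamma^{-1/2}-I\|_F .$$

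**Theorem A-5.** *(Theorem A-7 with $\eta=1/8$ and truncation level $s$, (Yang & Xu, 2015)) Consider centered Gaussian samples with covariance $\Gamma=AA^\top+\sigma^2I$. Suppose that its leading $k$ eigenvectors have at most $s$ nonzero rows and that $(k+1)\lambda_{k+1}(\Gamma)\le\lambda_k(\Gamma)/2$. Let the initial subspace error and $\epsilon$ be at most $1/20$. With probability at least $1-s^{-10}$, streaming sparse PCA reaches error $\epsilon$ using memory $O(pk)$ and $n_0=\lceil C\log(1/\epsilon)\rceil$ blocks of size*

$$Ck^2\frac{\lambda_1(\Gamma)^2}{\lambda_k(\Gamma)^2}\cdot\frac{s\log p+\log n_0}{\epsilon^2}.$$

**Lemma A-1.** *If $\gamma\le1/10$, then $\mathbb P[|T-1|>\gamma]\le2e^{-L}$. For independent signs, $\mathbb P[|u_1^\top u_2|>\gamma]\le8e^{-L}$.*

*Proof.* By Theorem A-1, $|\|g\|_2^2-1|\le0.4\gamma$ outside an event of probability $2e^{-L}$. This gives the first claim. For the second, apply the same bound to $g_1$, $g_2$ and $g_\pm=(g_1\pm g_2)/\sqrt2$, and use $g_1^\top g_2=(\|g_+\|_2^2-\|g_-\|_2^2)/2$. □

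**Lemma A-2.** *Suppose that a trial proposes $y$ and accepts it on an event $\mathcal A$. Suppose that, for a probability law $\pi$ and some $a\ge1/2$,*

$$|\mathbb E[f(y)\mathbf 1_{\mathcal A}]-a\pi(f)|\le\epsilon\qquad\text{whenever }|f|\le1 .$$

*Then the first accepted proposal in $L$ independent trials, or $0$ if there is none, is within $10\epsilon+e^{-L/2}$ of $\pi$ in total variation.*

*Proof.* We may assume $\epsilon\le0.1$. Then $\mathbb P[\mathcal A]\ge0.4$, so all trials fail with probability at most $0.6^L\le e^{-L/2}$. Moreover, $|\mathbb E[f(y)\mid\mathcal A]-\pi(f)|\le2\epsilon/0.4$. □

**Lemma A-3.** *The median of $(u_{2i-1}^\top u_{2i})^2$ over $CL$ disjoint pairs of signs lies in $[c\|\Sigma\|_F^2,\ C\|\Sigma\|_F^2]$ with probability at least $1-e^{-L}$.*

*Proof.* We have $\|g_1^\top g_2\|_{L^2}=\|\Sigma\|_F$, and the $L^2$ norm of $\|g_i\|_2^2$ lies in $[1,\sqrt3]$. By Theorem A-2 and Markov's inequality, with probability at least $3/4$, all three of $|g_1^\top g_2|$, $\|g_1\|_2^2$ and $\|g_2\|_2^2$ are within constant factors of their $L^2$ norms. Hoeffding's inequality gives the claim for the median. □

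## 7. Proofs in Section 4

### 7.1. Proof of Theorem 1

Choose $c$ so that $r\le1/(500L)$. The first lemma trades a factor that depends on the hidden length for an observable inner product.

**Lemma A-4.** *Let $(u_1,T_1)$ and $(u_2,T_2)$ be independent copies of $(u,T)$, and let $\phi$ be uniform and independent of them. Then $J$ is the density of a probability measure $\mathbb Q$, under which $g_1,g_2$ keep their joint law and $(u_*,T_*)$ has the law of $(u,T)$. For bounded measurable $F$ that vanishes when $T$ is large,*

$$\mathbb E[(1-T)F(u,T)]=\mathbb E\Big[J\,\frac{4b}{1+b}\,F(u_*,T_*)\Big].\tag{A-1}$$

*Moreover, $|b/(1+b)|\le T_*|g_1^\top g_2|$.*

*Proof.* For fixed $g_1,g_2$, define $\theta$ by

$$(\cos\theta,\sin\theta)=\big(\sqrt{T_1}\cos\phi,\ \sqrt{T_2}\sin\phi\big)/\sqrt{\bar T}.$$

This is a bijection of the circle with $d\theta/d\phi=J$. Hence, under $\mathbb Q$, the angle $\theta$ is uniform and independent of $(g_1,g_2)$. Given $\theta$, the vectors

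$$g=g_1\cos\theta+g_2\sin\theta,\qquad g'=-g_1\sin\theta+g_2\cos\theta$$

are independent $\mathcal N(0,\Sigma)$ vectors.

Since $g=(u_1\cos\phi+u_2\sin\phi)/\sqrt{\bar T}$, its direction is $u_*$ and $\|g\|_2^{-2}=T_*$. Also $g_1^\top g_2\sin2\theta=b/\bar T$, so

$$\frac b{1+b}=T_*\,g_1^\top g_2\sin2\theta .$$

This proves the last claim. Finally,

$$g_1^\top g_2=\tfrac12(\|g\|_2^2-\|g'\|_2^2)\sin2\theta+g^\top g'\cos2\theta .$$

Averaging over $g'$ and $\theta$, and using $\operatorname{tr}\Sigma=1$, gives $\mathbb E_{\mathbb Q}[4g_1^\top g_2\sin2\theta\mid g]=\|g\|_2^2-1$. Multiplying by $T_*F(u_*,T_*)$ and taking expectations proves (A-1). □

For $0\le j\le L$, let

$$\mathcal D_j=\{T\in\mathbb C:|T-1|\le r_j\},\qquad r_j=r+2j\gamma\le2r .$$

Let $\mathcal H_j$ be the set of functions that are continuous on $\mathcal D_j$, holomorphic inside it, and bounded by $1$. Define $\|\Lambda\|_j=\sup_{h\in\mathcal H_j}|\Lambda(h)|$ and $\alpha=1/(10L)$. Square roots of complex $T$ use the principal branch.

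**Lemma A-5.** *Let $1\le j\le L$, $|b|\le\gamma$ and $h\in\mathcal H_j$. Then $T_*\in\mathcal D_j$ whenever $T_1,T_2\in\mathcal D_{j-1}$. The function $H/(1+\alpha)$ belongs to $\mathcal H_{j-1}$ in each variable, and $|H(1,1)-h(1)|\le\alpha$.*

*Proof.* By convexity, $\bar T\in\mathcal D_{j-1}$. Hence

$$|T_*-1|\le\frac{r_{j-1}+\gamma}{1-\gamma}\le r_j,\qquad |J|\le\frac{1+2r}{1-2r}\le1+\frac1{100L}.$$

The function $h^{[1]}$ is holomorphic, and the maximum principle gives $|h^{[1]}|\le2/r$ on $\mathcal D_j$. Therefore

$$|H|\le\Big(1+\frac1{100L}\Big)\Big(1+\frac{32\gamma}{(1-\gamma)r}\Big)\le1+\alpha .$$

At $T_1=T_2=1$ we have $J=1$ and $T_*-1=-b/(1+b)$. Thus

$$|H(1,1)-h(1)|=\frac{17|b|}{1+b}\,|h^{[1]}(T_*)|\le\frac{34\gamma}{(1-\gamma)r}\le\alpha.\qquad\square$$

**Lemma A-6.** *For $j\le L$, the output of Merge($j$) is supported in $\mathcal D_j$. It satisfies either $\Lambda=0$ or $\|\Lambda-\Lambda^\circ\|_j\le(1+\alpha)^N-1$. Moreover, $\mathbb E(3/2)^N\le4/3$ and $\mathbb E\|\Lambda\|_j\le1+\alpha$.*

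*Proof.* We use induction on $j$. The statement about supports follows from Lemma A-5. If a child measure is zero, or step 3 returns $(u_1,0)$, then $\Lambda=0$. Otherwise put $e_i=\|\Lambda_i-\Lambda^\circ\|_{j-1}$. Integrating one variable at a time and using Lemma A-5 gives

$$\|\Lambda-\Lambda^\circ\|_j\le(1+\alpha)\big[(1+e_1)(1+e_2)-1\big]+\alpha=(1+\alpha)(1+e_1)(1+e_2)-1 .$$

Since $N=1+N_1+N_2$, where $N_1,N_2$ are the counts for the two children, the norm bound follows.

The bound on $\mathbb E(3/2)^N$ follows by induction from $\frac45+\frac15\cdot\frac32(\frac43)^2=\frac43$. Jensen's inequality then gives $\mathbb E\|\Lambda\|_j\le\mathbb E(1+\alpha)^N\le1+\alpha$. □

**Lemma A-7.** *Let $\chi(T)=\mathbf 1\{|T-1|\le\gamma\}$, and let $(\hat u,\Lambda)$ be the output of Merge($L$). For every measurable $h$ such that $h(u,\cdot)\in\mathcal H_L$ for all $u$,*

$$\big|\mathbb E\,\Lambda(h(\hat u,\cdot))-\mathbb E[\chi(T)h(u,T)]\big|\le Ce^{-L/2}.$$

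*Proof.* Let $E_j$ be the supremum of the left side when Merge($j$) and $\mathcal H_j$ are used. Clearly $E_0\le2$. Fix $j\ge1$ and an admissible $h$, and form $H$ from $h(u_*,\cdot)$ as in (1). The expectation under Merge($j$) is

$$\tfrac45\,\mathbb E\,h(u,1)+\tfrac15\,\mathbb E\Big[\mathbf 1\{|u_1^\top u_2|\le\gamma\}\iint H\,d\Lambda_1\,d\Lambda_2\Big].\tag{A-2}$$

We replace the two children by true copies of $(u,T)$, one at a time. Condition first on $\phi$ and the second child. Replacing $(u_1,\Lambda_1)$ by a true pair weighted by $\chi(T_1)$ changes the second expectation by at most $(1+\alpha)^2E_{j-1}$, by Lemmas A-5 and A-6. Replacing the second child then costs at most $(1+\alpha)E_{j-1}$. The total is at most $\frac52E_{j-1}$, and the expectation becomes $\mathbb E[H\mathbf 1_{\mathcal A_1}]$, where

$$\mathcal A_1=\{|u_1^\top u_2|\le\gamma,\ \chi(T_1)=\chi(T_2)=1\}.$$

Next we replace $\mathcal A_1$ by $\mathcal A_2=\{\chi(T_*)=1\}$. On $\mathcal A_1\cup\mathcal A_2$ we have $T_*\in\mathcal D_j$. Lemma A-4 therefore gives

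$$|H/J|\le1+64|g_1^\top g_2|/r$$

on this union. The right side has $L^2(\mathbb Q)$ norm at most $1+64\sqrt\tau/r\le2$. By Lemmas A-1 and A-4, both events have $\mathbb Q$-probability at least $1-Ce^{-L}$. The Cauchy–Schwarz inequality gives

$$|\mathbb E[H\mathbf 1_{\mathcal A_1}]-\mathbb E[H\mathbf 1_{\mathcal A_2}]|\le Ce^{-L/2}.$$

Applying (A-1) with $F=\chi h^{[1]}$, we obtain

$$\mathbb E[H\mathbf 1_{\mathcal A_2}]=\mathbb E[\chi h]-4\,\mathbb E[\chi(1-T)h^{[1]}]=5\,\mathbb E[\chi h]-4\,\mathbb E[\chi(T)h(u,1)].$$

Substitute this into (A-2). The terms containing $h(u,1)$ cancel, apart from $\frac45\mathbb E[(1-\chi(T))h(u,1)]$, which has modulus at most $2e^{-L}$. Hence

$$E_j\le\tfrac12E_{j-1}+Ce^{-L/2}.$$

Iterating $L$ times proves the lemma. □

*Proof of Theorem 1.* A trial reads at most $N+1\le4L+1$ signs. On $\mathcal D_L$ we have $|D|\le2r/\beta=1/(4\sqrt L)$. For $|t|\le\sqrt{2L}$, this gives $h_t/2\in\mathcal H_L$, and also $h_t(1)=1$. If $N\le4L$, Lemma A-6 shows that either $W=0$ or

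$$|W-1|\le2(e^{0.4}-1)\le1 .$$

So $W/2$ is a valid probability.

Fix $|f|\le1$. The expectation of $f$ on the acceptance event is

$$\tfrac12\,\mathbb E\big[\Lambda(h_t)f(\hat u,1+\beta t)\,\mathbf 1\{|t|\le\sqrt{2L},\ N\le4L\}\big].$$

Dropping the restriction on $N$ changes this by at most

$$\mathbb E[(1+\alpha)^N\mathbf 1\{N>4L\}]\le\tfrac43(1.1/1.5)^{4L}\le2e^{-L}.$$

By Lemma A-7, applied for each $t$, the expression is therefore within $Ce^{-L/2}$ of

$$\tfrac12\,\mathbb E\big[\chi(T)h_t(T)f(u,1+\beta t)\,\mathbf 1\{|t|\le\sqrt{2L}\}\big].$$

Given $T$, the factor $h_t(T)$ is the density of $\mathcal N(D,1)$ with respect to $\mathcal N(0,1)$. Under this weight we may write $t=D+\nu$, so that $1+\beta t=\|g\|_2+\beta\nu$.

The restrictions $\chi(T)=1$ and $|D+\nu|\le\sqrt{2L}$ fail with probability at most $Ce^{-L/2}$, because $|D|\le1/4$ when $\chi(T)=1$. Lemma A-2 with $a=1/2$ completes the proof. □

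### 7.2. Proof of Theorem 2

**Lemma A-8.** *Suppose that $\tau L^6\le c$ and $2\beta^2\gamma\le\sigma^2$. The output of Algorithm 3 is within $C\ell e^{-L/2}+8\ell^2e^{-L}$ of $\mathcal N(0,\Sigma+\sigma^2I)$ in total variation.*

*Proof.* By Theorem 1, at a cost of $C\ell e^{-L/2}$, we may assume that $u_i=g_i/\|g_i\|_2$ and $\rho_iu_i=g_i+\beta\nu_iu_i$. Here all $g_i$ and $\nu_i$ are independent.

With probability at least $1-8\ell^2e^{-L}$, we have $|u_i^\top u_j|\le\gamma$ for all $i\ne j$. Gershgorin's theorem for the Gram matrix then gives

$$\beta^2\Big\|\ell^{-1}\sum_iu_iu_i^\top\Big\|_2\le\beta^2(\ell^{-1}+\gamma)\le\sigma^2 ,$$

so step 2 is well defined. This event depends only on the $g_i$. On it, conditionally on the $g_i$, the vector $\beta\ell^{-1/2}\sum_i\nu_iu_i+e$ has law $\mathcal N(0,\sigma^2I)$. Since $\ell^{-1/2}\sum_ig_i\sim\mathcal N(0,\Sigma)$, the claim follows. □

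For Algorithm 4 we condition on $w$ and write $\psi=1/(w^\top\Sigma w)$, which is finite almost surely.

**Lemma A-9.** *The variables in (2) satisfy $\mathbb EZ=\psi$, $\mathbb E\Phi=\psi\Sigma$, and $\|Z\|_{L^L}+\|\Phi\|_{L^L}\le CL^2\psi$.*

*Proof.* Fix $v$ and regress $v^\top g$ on $w^\top g$. This shows that $Y_i$ has a possibly degenerate Cauchy law. Its location $\operatorname{Re}\zeta$ and scale $\operatorname{Im}\zeta\ge0$ satisfy $|\zeta|^2=\psi\,v^\top\Sigma v$.

For $0<a<1$, the residue theorem gives $\mathbb E[Y_i^a\mid v]=\zeta^a$. Hence $\mathbb E[Z\mid v]=\psi\,v^\top\Sigma v$ and $\mathbb EZ=\psi$.

Given the signs, $Z$ depends on $v$ only through $Pv$. Averaging over $(I-P)v$ gives

$$\mathbb E\Phi=\tfrac12\mathbb E[Z(vv^\top-I)]=\tfrac\psi2\,\mathbb E[(v^\top\Sigma v)(vv^\top-I)]=\psi\Sigma .$$

For real $Y$ we have $|Y|^{1/2}=\sqrt2\operatorname{Re}(e^{-i\pi/4}Y^{1/2})$. Thus $\mathbb E[|Y_i|^{1/2}\mid v]\le\sqrt{2|\zeta|}$, and

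$$\mathbb E[|Z|^{2L}\mid v]\le(2|\zeta|)^{4L}=(4\psi\,v^\top\Sigma v)^{2L}.$$

Theorem A-2 now gives $\|Z\|_{L^{2L}}\le CL\psi$.

Finally, $\|P(vv^\top-I)P\|_F\le\|Pv\|_2^2+8L$. Given $P$, the variable $\|Pv\|_2^2$ is chi-squared with at most $8L$ degrees of freedom, so its $L^{2L}$ norm is at most $CL$. Hölder's inequality bounds $\|\Phi\|_{L^L}$. □

**Lemma A-10.** *For every $\Sigma$, Algorithm 4 reads at most $CL^{12}\max\{1,\sigma^{-4}\}$ signs. Its output is within $Ce^{-L/2}$ of $\mathcal N(0,\Sigma+\sigma^2I)$ in total variation.*

*Proof.* One average uses $CL^6/\omega^2$ signs, and $CL^4$ averages are formed. This gives the count.

By Lemma A-9 and Theorem A-3, both $\|\bar Z-\psi\|_{L^L}$ and $\|\bar\Phi-\psi\Sigma\|_{L^L}$ are at most $\omega\psi$. With probability at least $1-2\cdot3^{-L}$, both errors of the pilot are at most $3\omega\psi$. We condition on such a pilot. For small $c_0$,

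$$\|\Sigma_0-\Sigma\|_F\le7\omega,\qquad\Gamma_0\succeq\tfrac12\sigma^2I,\qquad|1-\psi/\bar Z_0|\le4\omega .$$

By independence,

$$\mathbb E\hat\Sigma=\Sigma'\triangleq\big(1-(1-\psi/\bar Z_0)^L\big)\Sigma .$$

Each factor $1-\bar Z_i/\bar Z_0$ has $L^L$ norm at most $5\omega$, and so does $\bar\Phi_L/\bar Z_0-\Sigma_0$. Summing a geometric series gives $\|\hat\Sigma-\Sigma_0\|_{L^L}\le C\omega$. Hence $\|\hat\Delta\|_{L^L}\le Cc_0/L$. Since the Frobenius norm is submultiplicative and the factors are independent, also $\|\hat B\|_{L^L}\le Cc_0/L$.

The means $\Delta=\mathbb E\hat\Delta$ and $B=\mathbb E\hat B$ are symmetric and satisfy

$$\Gamma_0^{1/2}(I+\Delta)\Gamma_0^{1/2}=\Sigma'+\sigma^2I,\qquad I-B=(I+\Delta)^{-1}\big(I-(-\Delta)^{L+1}\big).\tag{A-3}$$

Applying Theorem A-2 conditionally on $\hat B_i$ gives $\|X_i\|_{L^L}\le L\|\hat B\|_{L^L}\le1/(2e)$ for small $c_0$. Therefore

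$$\mathbb E(X_i-\tilde X_i)^2\le\tfrac14\mathbb E|2X_i|^L\le e^{-L}.$$

We always have $|W-1|\le e^{1/2}-1$, so $W/2$ is a valid probability.

Let $\tilde x(z)=\mathbb E[\tilde X_i\mid z]$ and $x(z)=\mathbb E[X_i\mid z]=\frac12(z^\top Bz-\operatorname{tr}B)$. By conditional independence, $|\mathbb E[W\mid z]-e^{\tilde x(z)}|\le2^{-L}$. Moreover,

$$\mathbb Ee^{2x(z)}=\det(I-2B)^{-1/2}e^{-\operatorname{tr}B}\le e^{C\|B\|_F^2}\le C .$$

The Cauchy–Schwarz inequality gives

$$\mathbb E|e^{\tilde x}-e^{x}|\le\|\tilde x-x\|_{L^2}\big(e^{1/2}+\|e^x\|_{L^2}\big)\le Ce^{-L/2}.$$

The standard Gaussian law weighted by $e^{x(z)}$ is a multiple of $\mathcal N(0,(I-B)^{-1})$. By Jensen's inequality, the multiple is at least $1$. Lemma A-2 shows that the accepted $z$ is within $Ce^{-L/2}$ of this Gaussian law.

It remains to use (A-3) and Theorem A-4. Replacing $(I-B)^{-1}$ by $I+\Delta$ costs at most $C\|\Delta\|_F^{L+1}$. Replacing $\Sigma'$ by $\Sigma$ costs at most $C(4\omega)^L/\sigma^2$. Both are at most $Ce^{-L}$. □

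*Proof of Theorem 2.* Suppose first that $\tau\kappa^2L^{12}\le c$. Then $\tau L^6\le c$, and

$$2\beta^2\gamma=CL^6\tau^{3/2}\le CL^6\kappa\sqrt\tau\,\sigma^2\le\sigma^2 .$$

Also $\ell\le C\kappa L^5$. Lemma A-8 gives error at most $\delta$, and Theorem 1 bounds the number of observations by $C\kappa L^7$.

In the other case, $\sigma^{-2}\le\kappa/\tau\le C\kappa^3L^{12}$. Lemma A-10 gives the error bound and the count $(\kappa L)^C$.

We now bound the resources. Apart from multiples of the identity, all matrices in the algorithms are supported on the span of the signs that were read. Working in a basis of this span takes memory and time $p(\kappa L)^C$.

The measures in Algorithm 1 need not be stored. An atom at an internal node is either the atom at $1$ or is indexed by a pair of atoms of the children. We store the mass of the atom at $1$ for each node, computed from the leaves upward, and enumerate the other atoms when needed. This takes $O(L)$ space, and time $O(L^2)$ times the number of atoms at the root. The expected number of atoms is at most $2$, by induction from $\frac45+\frac15(2^2+1)\le2$. □

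### 7.3. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Apply Lemma A-3 to the first block, multiply the median by a constant, and cap it at $1$. With probability at least $1-\delta$, the result $\tau$ satisfies $\|\Sigma\|_F^2\le\tau\le C_1\|\Sigma\|_F^2$ for a universal constant $C_1$. Set $\sigma^2=\eta\tau/C_1$, so that $\kappa=1+C_1/\eta$.

Apply Theorem 2 with error $\delta/n$ to each later block, discarding unused observations. Given the first block, the outputs are independent, so their errors add up to at most $\delta$. □

*Proof of Corollary 1.* Use Theorem 3 with $\eta=1/(4(k+1)\Upsilon)$. Then $\sigma^2\le\eta\lambda_1\le\lambda_k/(4(k+1))$. The matrix $\Gamma=\Sigma+\sigma^2I$ has leading eigenvectors $U_k$ and satisfies

$$(k+1)\lambda_{k+1}(\Gamma)\le\lambda_k(\Gamma)/2,\qquad\lambda_1(\Gamma)/\lambda_k(\Gamma)\le\Upsilon .$$

Run the algorithm of Theorem A-5 on the outputs. □

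## 8. Proofs in Section 5

*Proof of Theorem 4.* We first show that a map of $m$ signs has error at least $0.6$ for some $\Sigma\in\mathcal S$. Limits are taken as $d\to\infty$ with $q$ and $m$ fixed. All error terms are uniform over the map.

**Symmetrization.** Apply a Haar rotation to the inputs and its inverse to the output. This does not increase the worst error over $\mathcal S$.

Fix $\Sigma\in\mathcal S$, and let $P_1,P_2$ be the projectors onto its eigenspaces of dimensions $d$ and $qd$. Let $G$ have rows $g_i^\top$, and let $U$ have rows $u_i^\top$. Given $G$, the rotated input is uniform among frames with Gram matrix $UU^\top$. Given both frames, the rotation is still uniform on their orthogonal complements. The output therefore has the form

$$y=U^\top a+\varrho w .$$

Here the conditional law of $(a,\varrho)$ given $G$ depends only on $UU^\top$. Given $(G,a,\varrho)$, the vector $w$ is uniform on the unit sphere orthogonal to the rows of $U$.

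**The test.** Consider the event

$$\mathcal E=\big\{0.45\le\|P_1y\|_2^2\le0.6,\ \ |\|P_2y\|_2^2-\tfrac32|\le10\sigma\big\}.$$

Under $\mathcal N(0,\Sigma+\sigma^2I)$, the first squared norm converges to $1/2+1/q$. The second has mean $3/2$ and variance $9\sigma^2/2$. So $\mathcal E$ has probability at least $0.95$ for large $d$.

We now bound its probability under the map. Let $V_j=GP_jG^\top$ and $V=V_1+V_2$. Then $V_j\to I/2$ and $UU^\top\to I$ in probability. On $\mathcal E$ we have

$$\|y\|_2^2=\|U^\top a\|_2^2+\varrho^2\le3,$$

so we may restrict attention to $(G,a,\varrho)$ satisfying this inequality.

Given these variables, $(w^\top P_jU^\top a)^2$ has mean at most $3/(p-m)$. The variable $\|P_jw\|_2^2$ has mean $\operatorname{tr}(P_j)/p+O(m/p)$ and variance at most $2/(p-m)$. Since $p-m\ge\sigma^{-2}$, Chebyshev's inequality shows that, with conditional probability at least $0.9$,

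$$\Big|\|P_jy\|_2^2-\|P_jU^\top a\|_2^2-\varrho^2\frac{\operatorname{tr}P_j}{p}\Big|\le C\sigma,\qquad j=1,2 .$$

Together with $\mathcal E$, this gives $\|P_1U^\top a\|_2^2\ge0.45-3/31-o(1)$. The variable $X=\|P_2U^\top a\|_2^2$ differs from $\|P_1U^\top a\|_2^2$ by a term that tends to zero in probability. With $x_0=3/2-\varrho^2q/(q+1)$, we conclude that

$$\mathbb P[\mathcal E]\le0.1+o(1)+\mathbb P\big[X\ge0.3,\ |X-x_0|\le C\sigma,\ \operatorname{tr}V\le2m\big].\tag{A-4}$$

**Anti-concentration.** The product $X\operatorname{tr}V$ is a function of $a$, $V_2$ and $V/\operatorname{tr}V$. The last event in (A-4) therefore confines $\operatorname{tr}V$ to an interval of length $Cm\sigma$ determined by $(a,\varrho,V_2,V/\operatorname{tr}V)$. Since $UU^\top$ is a function of $V/\operatorname{tr}V$, the pair $(a,\varrho)$ is conditionally independent of $\operatorname{tr}V$ given $(V_2,V/\operatorname{tr}V)$.

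Let $Z_j=\sqrt d\,(V_j-I/2)$. These matrices are independent. By the Wishart density and Stirling's formula, their densities converge locally uniformly to nondegenerate Gaussian densities on the symmetric matrices. In the limit, $\operatorname{tr}Z_1$ has variance $m/2$ and is independent of the traceless part of $Z_1$.

With $\zeta=\operatorname{tr}(Z_1+Z_2)=\sqrt d\,(\operatorname{tr}V-m)$, we have

$$Z_3\triangleq\sqrt d\Big(\frac{mV}{\operatorname{tr}V}-I\Big)=\frac{Z_1+Z_2-(\zeta/m)I}{1+\zeta/(m\sqrt d)}.$$

The change of variables $(Z_1,Z_2)\mapsto(\zeta,Z_3,Z_2)$ converges, with its derivatives and uniformly on compact sets, to an invertible linear map. By Scheffé's lemma, $(\zeta,Z_3,Z_2)$ converges in total variation to a Gaussian triple. In this triple, $\zeta$ has conditional variance $m/2$ given the other two components.

The interval for $\zeta$ has length $Cm\sigma\sqrt d=Cm/\sqrt q$. Hence the last probability in (A-4) is at most $C\sqrt{m/q}+o(1)$. For $m\le cq$ we obtain $\mathbb P[\mathcal E]\le0.2+o(1)$, so the error exceeds $0.6$ for large $d$.

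**From signs to observations.** Take $x_i=e^{t_i}g_i$, with the $t_i$ independent and uniform on $[-M,M]$. This law is elliptical, non-atomic and has scatter $\Sigma$. The sample is within

$$m\,\mathbb E|\log\|g\|_2|/(2M)$$

in total variation of $(e^{t_i}u_i)_{i\le m}$, which can be generated from the signs alone. This bound is the same for all $\Sigma\in\mathcal S$, and it is below $0.1$ for large $M$. Every map of the observations therefore has error at least $1/2$ for some $\Sigma\in\mathcal S$. □
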